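\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{When Can Robust $L$-Statistic Clustering\\ Be Approximated in Polynomial Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering can be made robust by sorting the losses and averaging them with a non-increasing weight function $W$ that vanishes beyond a cutoff $\zeta$. Maurer, Parletta, Paudice and Pontil analyzed the minimizers of this $L$-statistic and asked for algorithms with approximation guarantees. We show that, for \textsc{kmeans} and \textsc{kmedian}, the answer is decided by the order to which $W$ vanishes at $\zeta$. If the order is finite, a deterministic polynomial-time algorithm achieves a constant factor in every metric space, with no extra centers and no change to the weights. This includes the linear ramp and all polynomial tapers. If the order is infinite, no polynomial-time algorithm achieves a constant factor, even in Euclidean space, unless the Gap Exponential Time Hypothesis fails. For the standard infinitely differentiable cutoff, even a factor $2^{n^{1-\delta}}$ is NP-hard. The algorithm rests on a rounding procedure that meets one coverage requirement exactly while controlling logarithmically many others.
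\end{abstract}

\section{Introduction}

A robust learning criterion is useful to the extent that it can be optimized. Maurer, Parletta, Paudice and Pontil \cite{MPPP} study the criterion
\begin{equation}\label{eq:source}
\frac1n\sum_{i=1}^n W\Big(\frac in\Big)\times\big(\text{$i$-th smallest loss of the model}\big),
\end{equation}
where $W$ is non-increasing and is zero on $[\zeta,1]$. They prove that its minimizers resist contamination and generalize. Two of their three uniform bounds, including the variance-dependent one, need $W$ to be Lipschitz. On the computational side they give a descent method, prove that exact minimization is NP-hard, and leave provable approximation as an open problem.

If $W$ jumps to zero at $\zeta$, then \eqref{eq:source} is within a constant factor of the cost of clustering with outliers, which is well understood. For a Lipschitz $W$ this comparison loses a factor $\Omega(n)$. The objective then combines about $\log n$ essentially different trimming levels, and the same $k$ centers have to serve all of them. We determine when this can be done efficiently, with the following results.

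\begin{itemize}
\item A dichotomy (Theorem~\ref{th:main}). Among weight functions that have an order of vanishing at $\zeta$, those of finite order admit a constant-factor approximation in polynomial time. Under Gap-ETH, none of those of infinite order does.
\item An algorithm (Theorem~\ref{th:alg}). It applies to every weight vector, monotone or not, whose tail sums satisfy a doubling condition. For each loss, its approximation factor depends only on the doubling constant.
\item Lower bounds (Theorem~\ref{th:hard}). They hold for each fixed $W$ of infinite order, so the reduction has no freedom to choose the weights.
\end{itemize}

Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:main} states the dichotomy. Sections~\ref{sec:alg} and \ref{sec:hard} present its two halves. All proofs are given in the supplementary material.

\paragraph{Previous Work}
Trimmed \textsc{kmeans} goes back to \cite{CGM}, and its smoothed version appears in \cite{MP}. For the hard threshold, constant factors with exactly $k$ centers were obtained by Chen \cite{Chen} for \textsc{kmedian} and by Krishnaswamy, Li and Sandeep \cite{KLS} for both losses. The constants were later improved \cite{GMZ,Comb}. Ordered \textsc{kmedian} weights \emph{large} losses more, so that its objective is a norm. It has constant-factor algorithms \cite{BSS,CS}, also after a given number of outliers is removed \cite{DZ}. All these weights are non-decreasing up to the cutoff. We know of no earlier polynomial-time constant-factor algorithm for \eqref{eq:source} with a continuous $W$ and unrestricted $k$.

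Multiple coverage requirements also arise in colorful center problems. When the radii differ, the general algorithm of \cite{ChS} spends extra centers on each requirement. A superlogarithmic number of colors rules out a constant factor under the Exponential Time Hypothesis \cite{AAKZ}. Our lower bound is in this spirit, but it has to work with the nested constraints supplied by the ranks of uncolored points.

Several ingredients of our algorithm are borrowed. Bounding the load of each center, restricting connection radii in dense regions, and maintaining disjoint bundles are ideas of \cite{KLS}. The walk that retires coverage constraints as they become tight follows Harris et al.\ \cite{HLPST}, who obtain a guarantee for each point in expectation. Concentration in iterated rounding was studied by Bansal \cite{Bansal}, and potentials like ours are used in discrepancy theory \cite{LRR,BLV}. What we add is a relaxation in which every step of the walk disturbs few points at all scales at once, and an analysis that turns this into a bound on a nonlinear objective.

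\section{Rank-Weighted Clustering}\label{sec:setting}

We are given $n$ data points $X$, with repetitions allowed, and a finite set $F$ of candidate centers in a common metric space. We are also given $k\le|F|$ and rational weights $w_1,\dots,w_n\ge0$, not all zero. Let $d_{(1)}(S)\le\dots\le d_{(n)}(S)$ be the sorted distances $d(x,S)$, $x\in X$. The problem is to minimize
\[
\Phi_w(S)=\sum_{i=1}^n w_i\,d_{(i)}(S)^q\qquad\text{over } S\subseteq F,\ |S|\le k .
\]
Here $q\ge1$ is a fixed integer, with $q=1$ for \textsc{kmedian} and $q=2$ for \textsc{kmeans}. The minimum is denoted by $\OPT$. Up to normalization, \eqref{eq:source} is the case $w_i=W(i/n)$.

In the Euclidean problem the centers may lie anywhere. Moving each center to its nearest data point at most doubles every distance $d(x,S)$. An algorithm for $F=X$ therefore applies to the Euclidean problem at the price of a factor $2^q$.

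It is convenient to count ranks downward from the cutoff. Let $M$ be the last index with $w_M>0$, and define
\[
g(u)=\sum_{i>M-u}w_i,\qquad u_S(r)=\big(M-|\{x\in X:d(x,S)\le r\}|\big)_+ .
\]
Thus $g(u)$ is the weight of the last $u$ ranks up to $M$, with $g(0)=0$ and $g(u)=g(M)$ for $u>M$. We call $u_S(r)$ the \emph{deficit} of $S$ at radius $r$. Since $d_{(i)}(S)>r$ exactly when fewer than $i$ points are within distance $r$ of $S$,
\begin{equation}\label{eq:layer}
\Phi_w(S)=\int_0^\infty g\big(u_S(r)\big)\,d(r^q).
\end{equation}

\section{Main Result}\label{sec:main}

A \emph{weight function} is a non-increasing $W:[0,1]\to[0,\infty)$ that is positive on $[0,\zeta)$ and zero on $[\zeta,1]$, for a rational $\zeta\in(0,1)$. It is fixed, and is not part of the input. We assume that the numbers $W(i/n)$ can be computed within a factor two in time polynomial in $n$. Such errors only affect constants, and we ignore them.

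\begin{definition}
Let $\omega(x)=W(\zeta-x)$. We say that $W$ has \emph{order} $p\in[0,\infty]$ if
\[
\lim_{x\downarrow0}\frac{\omega(\lambda x)}{\omega(x)}=\lambda^p\qquad\text{for every }\lambda>1 .
\]
\end{definition}

This is the usual index of regular or rapid variation \cite{BGT}. For instance, a function that is continuously differentiable just to the left of $\zeta$ has order $p$ whenever $x\omega'(x)/\omega(x)\to p$.

The Gap Exponential Time Hypothesis (Gap-ETH) \cite{Dinur,MR} concerns 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses. It asserts that for some $\delta,\eta>0$ no algorithm, even a randomized one, can tell in time $O(2^{\delta\nu})$ whether such a formula is satisfiable or every assignment violates an $\eta$ fraction of its clauses.

\begin{theorem}\label{th:main}
Let $W$ be a weight function of order $p\in[0,\infty]$ and let $w_i=W(i/n)$.
\begin{enumerate}
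\item[(i)] If $p<\infty$, a deterministic polynomial-time algorithm finds a set $S$ of at most $k$ centers with $\Phi_w(S)\le C\cdot\OPT$, where $C$ depends only on $W$ and $q$.
\item[(ii)] If $p=\infty$ and Gap-ETH holds, no polynomial-time algorithm does so for any constant $C$.
\end{enumerate}
Both statements hold for the metric problem and for the Euclidean problem. The number of centers and the dimension are part of the input.
\end{theorem}

We draw three conclusions.
\begin{enumerate}
\item The hard threshold has order $0$, the ramp $(\zeta-t)_+$ has order $1$, and the biweight $(\zeta^2-t^2)_+^2$ has order $2$. They are all approximable, as is every weight function that agrees with an analytic function near $\zeta$ on the left. No assumption on the data is needed, and $\zeta$ may be smaller than $1/2$.
\item Too much smoothness is an obstacle. The function $\exp(-1/(\zeta-t))$, extended by zero, is infinitely differentiable and satisfies the Lipschitz assumption of \cite{MPPP}. Its order is infinite, so its objective cannot be approximated.
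\item For Lipschitz $W$ of finite order, the statistical and computational guarantees combine. Suppose that the model class consists of the sets of at most $k$ points in a ball containing the data. Let $\Phi_W(\mu_S)$ be the population version of \eqref{eq:source}, and let $\varepsilon_n$ be the uniform estimation error, which is bounded in \cite{MPPP}. Then the output $\hat S$ of our algorithm satisfies
\[
\Phi_W(\mu_{\hat S})\le C\inf_S\Phi_W(\mu_S)+(C+1)\varepsilon_n .
\]
\end{enumerate}

\section{Algorithms}\label{sec:alg}

Let $D\ge2$. Call a weight vector \emph{$D$-doubling} if $g(2u)\le Dg(u)$ for all integers $u\ge1$.

\begin{theorem}\label{th:alg}
Fix $D\ge2$ and put $a=\log_2D$. A deterministic polynomial-time algorithm finds, for any $D$-doubling weights, a set $S\subseteq F$ with $|S|\le k$ and
\[
\Phi_w(S)\le 2\cdot44^q\,(128a)^a\cdot\OPT .
\]
\end{theorem}

Weights that are non-decreasing up to rank $M$ are $2$-doubling. With a larger constant, the theorem thus includes clustering with outliers and ordered \textsc{kmedian} with or without outliers. Part (i) of Theorem~\ref{th:main} follows from it and from the next lemma.

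\begin{lemma}\label{lem:doubling}
If $W$ has finite order, the weights $w_i=W(i/n)$ are $D$-doubling for some $D$ independent of $n$.
\end{lemma}

The plan is to find centers whose deficit is typically within a constant factor of the optimal deficit, after enlarging radii by a constant. Where the optimal deficit is zero, ours must be exactly zero.

\subsection{The Relaxation}

Fix an optimal $S^*$ with $|S^*|=k$ and put $r^*=d_{(M)}(S^*)$. If $r^*=0$, it is optimal to choose the $k$ candidate locations that carry the most data points. Assume that $r^*>0$. Let $J$ be the least positive integer with $4^J\ge g(M)/g(1)$, and set
\[
r_j=4^{j-J}r^*\qquad(0\le j\le J).
\]
For $j<J$ we have $u_{S^*}(r_j)\ge1$. Let $U_j$ be this number rounded up to a power of two, so that $U_0\ge\dots\ge U_{J-1}$.

For $f\in F$ and $j<J$, call the ball $\{x\in X:d(x,f)\le r_j\}$ \emph{$j$-crowded} if it has more than $U_j$ points. An \emph{exceptional set} $E$ is either empty or consists of the first $U_{J-1}$ points, in a fixed ordering of $X$, of a crowded ball.

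The algorithm tries all possibilities for $r^*$, $(U_j)$ and $E$, and returns the best solution found. There are at most $n|F|$ values of $r^*$, at most $2^{J+\lceil\log_2n\rceil}$ monotone sequences $(U_j)$, and at most $J|F|+1$ exceptional sets. Doubling gives $J\le1+a\lceil\log_2n\rceil$, so the total is polynomial.

For each choice we solve the following linear system, in which $y_f$ opens $f$ and $z_{fx}$ assigns $x$ to $f$:
\begin{align}
&0\le z_{fx}\le y_f\le1,\qquad \sum_fy_f=k,\qquad\sum_fz_{fx}\le1,\qquad\sum_{f,x}z_{fx}=M,\label{lp:basic}\\
&\sum_{(f,x):\,d(f,x)>r_j}z_{fx}\le U_j\qquad(j<J),\label{lp:total}\\
&\sum_{x:\,d(f,x)>r_j}z_{fx}\le U_j\,y_f\qquad(j<J,\ f\in F),\label{lp:star}\\
&z_{fx}=0\quad\text{if }d(f,x)>3r_J,\label{lp:top}\\
&z_{fx}=0\quad\text{if $x\notin E$ lies in a $j$-crowded ball and }d(f,x)>3r_j .\label{lp:crowd}
\end{align}

\begin{lemma}\label{lem:feasible}
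For the true values of $r^*$ and $(U_j)$, the system is feasible for some exceptional set $E$.
\end{lemma}

The purpose of \eqref{lp:star} and \eqref{lp:crowd} is part (iii) of the next lemma. We write $y(A)=\sum_{i\in A}y_i$.

\begin{lemma}\label{lem:split}
Given a solution, one can split each candidate into at most $n+1$ co-located copies $i$, with masses $y_i\in[0,1]$ whose overall total is $k$, and find sets of copies $F_{x,0}\subseteq\dots\subseteq F_{x,J}$ for each $x\in X$, such that:
\begin{enumerate}
\item[(i)] every copy in $F_{x,j}$ is within distance $3r_j$ of $x$;
\item[(ii)] $y(F_{x,J})\le1$, $\sum_xy(F_{x,J})=M$, and $\sum_xy(F_{x,J}\setminus F_{x,j})\le U_j$ for $j<J$;
\item[(iii)] for each copy $i$ and each $j<J$, at most $2U_j$ points $x$ have both $i\in F_{x,J}$ and $F_{x,j}\ne F_{x,J}$.
\end{enumerate}
\end{lemma}

\subsection{Rounding}

From now on the sets $F_{x,j}$ are fixed and the vector $y$ of masses of copies moves. Each pair $(x,j)$ is initially \emph{unsettled}, and $y(F_{x,j})\le1$ is enforced while it remains so. We also keep a family of disjoint sets of copies called \emph{bundles}, initially empty. Each bundle has mass one and carries a level.

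The procedure \textsc{settle} goes through the unsettled pairs with $y(F_{x,j})=1$ one at a time and marks each as permanently settled. If $F_{x,j}$ meets no bundle of level at most $j$, it becomes a bundle of level $j$, and all bundles that it meets are discarded.

The \emph{blocks} are the bundles together with the set of all remaining copies. A \emph{transfer} is a vector $e_i-e_{i'}$, where $i\ne i'$ are in the same block and $y_i,y_{i'}\in(0,1)$.

Define $c_{x,j}=1$ if $(x,j)$ is settled, and $c_{x,j}=y(F_{x,j})$ otherwise. For $j<J$ put
\[
\xi_{x,j}=c_{x,J}-c_{x,j},\qquad\Theta_j(y)=\sum_x\big(2\xi_{x,j}-\xi_{x,j}^2\big).
\]
For a given set of settled pairs, $\Theta_j$ is a concave quadratic function of $y$. It serves as a proxy for the deficit at level $j$. The change of $\sum_xc_{x,J}$ along a direction $v$ is the linear form
\[
L(v)=\sum_{x:\,(x,J)\text{ unsettled}}v(F_{x,J}).
\]
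Algorithm~\ref{alg:round} keeps this sum fixed and descends on a weighted combination of the $\Theta_j$.

\begin{algorithm}[ht]
\caption{Rounding}\label{alg:round}
\begin{algorithmic}[1]
\STATE $m_j\gets4^{qj}g(U_j)$ for $j<J$; \textsc{settle}
\WHILE{there are two linearly independent transfers}
\STATE choose $v\ne0$ in their span with $L(v)=0$
\STATE choose the sign of $v$ so that $\sum_{j<J}m_j\langle\nabla\Theta_j(y),v\rangle/U_j\le0$
\STATE let $\theta$ be maximal such that $y+\theta v$ is in the unit cube and gives mass at most one to $F_{x,j}$ for all unsettled $(x,j)$
\STATE $m_j\gets m_j\big(1+\theta\langle\nabla\Theta_j(y),v\rangle/(32U_j)\big)$ for $j<J$
\STATE $y\gets y+\theta v$; \textsc{settle}
\ENDWHILE
\IF{a transfer $v$ remains}
\STATE choose its sign so that $L(v)\ge0$; move $y$ along $v$ until it is integral; \textsc{settle}
\ENDIF
\STATE \textbf{return} the set $S$ of candidates that have a copy of mass one
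\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:round}
Algorithm~\ref{alg:round} runs in polynomial time. Its output satisfies $|S|\le k$, $u_S(11r_J)=0$ and
\[
\sum_{j<J}r_j^q\,g(U_j)\exp\Big(\frac{u_S(11r_j)}{32U_j}\Big)\le\frac54\sum_{j<J}r_j^q\,g(U_j).
\]
\end{proposition}

The constant does not depend on the number of levels. A doubling $g$ grows at most polynomially, so this exponential moment bound is enough for Theorem~\ref{th:alg}.

\section{Computational Lower Bounds}\label{sec:hard}

Part (ii) of Theorem~\ref{th:main} is the first assertion below.

\begin{theorem}\label{th:hard}
The following hold for Euclidean data, both with unrestricted centers and with $F=X$.
\begin{enumerate}
\item[(i)] Under Gap-ETH, no weight function of infinite order admits a constant-factor approximation in polynomial time.
\item[(ii)] Under Gap-ETH, for all constants $C$ and $c$ there is an integer $p$ such that $W(t)=(\zeta-t)_+^p$ admits no $C$-approximation in time $O(n^c)$.
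\item[(iii)] If $\omega(x)=e^{-1/x}$, approximation within a factor $2^{n^{1-\delta}}$ is NP-hard for every fixed $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

Two comments help to place this result.
\begin{enumerate}
\item The source of the hardness is that, at infinite order, raising a deficit $u=o(n)$ by any fixed percentage multiplies its cost by an unbounded factor. About $s\log n$ deficits with consecutive ratio $1+1/s$ fit among $n$ ranks. We use each of them for one element of an exact cover instance, and $s$ can be any constant.
\item Assertion (ii) shows that the approximation factor and the exponent of the running time in Theorem~\ref{th:alg} cannot both be independent of $D$. Assertion (iii) is nearly tight, since comparison with the hard threshold gives a factor $2^{O(n)}$.
\end{enumerate}

\section{Conclusions and Future Works}

Polynomial tapers give robust clustering objectives with both statistical and computational guarantees, while tapers of infinite order lose the computational ones. Two matters are left open. First, our approximation factor is large and depends on $W$. We do not know whether one absolute constant is achievable at every finite order, with an exponent that grows with the order. Second, the ratios $\omega(\lambda x)/\omega(x)$ may oscillate, so that $W$ has no order. The proof of Lemma~\ref{lem:doubling} still applies if they stay bounded, but we do not classify the remaining irregular functions.

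\begin{thebibliography}{99}\small
\bibitem{AAKZ} G. Anegg, H. Angelidakis, A. Kurpisz and R. Zenklusen. A technique for obtaining true approximations for $k$-center with covering constraints. \emph{Math. Programming}, 2022. arXiv:2007.03946.
\bibitem{Bansal} N. Bansal. On a generalization of iterated and randomized rounding. \emph{STOC}, 2019.
\bibitem{BLV} N. Bansal, A. Laddha and S. Vempala. A unified approach to discrepancy minimization. \emph{APPROX/RANDOM}, 2022.
\bibitem{BGT} N. Bingham, C. Goldie and J. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BSS} J. Byrka, K. Sornat and J. Spoerhase. Constant-factor approximation for ordered $k$-median. \emph{STOC}, 2018. arXiv:1711.01972.
\bibitem{CS} D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. \emph{STOC}, 2019. arXiv:1811.05022.
\bibitem{ChS} C. Chekuri and J. Song. Colorful priority $k$-supplier. arXiv:2406.14984, 2024.
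\bibitem{Chen} K. Chen. A constant factor approximation algorithm for $k$-median clustering with outliers. \emph{SODA}, 2008.
\bibitem{Comb} A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117, 2026.
\bibitem{CGM} J. A. Cuesta-Albertos, A. Gordaliza and C. Matr\'an. Trimmed $k$-means: an attempt to robustify quantizers. \emph{Ann. Statist.}, 1997.
\bibitem{DZ} S. Deng and Q. Zhang. Ordered $k$-median with outliers and fault-tolerance. arXiv:2011.04289, 2020.
\bibitem{Dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem{GMZ} A. Gupta, B. Moseley and R. Zhou. Structural iterative rounding for generalized $k$-median problems. \emph{ICALP}, 2021.
\bibitem{HLPST} D. G. Harris, S. Li, T. Pensyl, A. Srinivasan and K. Trinh. Approximation algorithms for stochastic clustering. \emph{NeurIPS}, 2018. arXiv:1809.02271.
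\bibitem{KLS} R. Krishnaswamy, S. Li and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. \emph{STOC}, 2018. arXiv:1711.01323.
\bibitem{LRR} A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. \emph{IPCO}, 2017.
\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.
\bibitem{MPPP} A. Maurer, D. A. Parletta, A. Paudice and M. Pontil. Robust unsupervised learning via L-statistic minimization. \emph{ICML}, 2021. arXiv:2012.07399.
\bibitem{MP} A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. \emph{COLT}, 2019. arXiv:1902.01911.
\bibitem{PY} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.}, 1991.
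\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Material}

The proofs are divided into two appendices.
\begin{itemize}
\item Appendix~\ref{app:alg} analyzes the relaxation and the rounding, and proves Theorem~\ref{th:alg}.
\item Appendix~\ref{app:hard} contains the reduction behind Theorem~\ref{th:hard}.
\end{itemize}

\section{Analysis of the Algorithm}\label{app:alg}

\subsection{Finite Order Implies Doubling}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Extend $\omega$ by the value $W(0)$ beyond $\zeta$. There is a constant $K$ with $\omega(2x)\le K\omega(x)$ for all $x>0$. Near zero this follows from the definition of order. Elsewhere $\omega$ is bounded and bounded away from zero.

We have $M=\lceil\zeta n\rceil-1$. If $b$ is the denominator of $\zeta$, then $\tau=\zeta n-M$ lies in $[1/b,1]$. For $1\le i\le M$, the $i$-th weight counted from the cutoff is
\begin{equation}\label{eq:position}
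w_{M+1-i}=\omega\Big(\frac{i-1+\tau}{n}\Big),
\end{equation}
and it lies between $\omega(i/(bn))$ and $\omega(i/n)$. The weights in positions $2i-1$ and $2i$, when these exist, are therefore at most $K^{\lceil\log_2(2b)\rceil}$ times the weight in position $i$. Summing over $i\le u$ gives $g(2u)\le2K^{\lceil\log_2(2b)\rceil}g(u)$.
\end{proof}

\subsection{The Relaxation}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Write $d^*(x)=d(x,S^*)$ and $I_0=\{x:d^*(x)\le r_{J-1}\}$. Then $|I_0|=M-u_{S^*}(r_{J-1})$.

Given any set $I\supseteq I_0$ of $M$ points, open $S^*$ and assign each point of $I$ to its nearest center. For $j<J$, exactly $u_{S^*}(r_j)\le U_j$ assignments are longer than $r_j$. Hence \eqref{lp:basic}--\eqref{lp:star} hold. It remains to choose $I$ and $E$ so that \eqref{lp:top} and \eqref{lp:crowd} hold.

Let $I^*$ consist of $M$ points closest to $S^*$. Call $x\in I^*$ \emph{bad} if, for some $j<J$, it lies in a $j$-crowded ball $B$ and $d^*(x)>3r_j$. If no point is bad, take $I=I^*$ and $E=\emptyset$.

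Suppose that $x$ is bad, with ball $B$. The diameter of $B$ is at most $2r_j$, so all its points have $d^*>r_j$. At most $U_j$ points of $I^*$ have this property, and $|B|>U_j$. Thus $B$ contains a point outside $I^*$, which has $d^*\ge r^*$. It also contains $x$, and $d^*(x)\le r^*$. Since $2r_j\le r^*/2$, we get
\begin{equation}\label{eq:badball}
r^*/2\le d^*(x')\le3r^*/2\qquad\text{for all }x'\in B .
\end{equation}
As $r_{J-1}=r^*/4$, the ball $B$ is disjoint from $I_0$. In particular, no point of $I_0$ is bad.

Fix one such ball and let $E$ be its first $U_{J-1}$ points. Let $I$ consist of $I_0$ and $u_{S^*}(r_{J-1})$ points of $E$. Then \eqref{lp:top} follows from \eqref{eq:badball}. Constraint \eqref{lp:crowd} holds because the points of $I\setminus E=I_0$ are not bad.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We use systematic sampling. For each $f$ with $y_f>0$ take a circle of circumference $y_f$. Lay half-open arcs of lengths $z_{fx}$ consecutively around it, in order of decreasing $d(f,x)$. No arc overlaps itself, because $z_{fx}\le y_f$. Cut the circle at all endpoints. Each piece is a copy of $f$, whose mass is its length.

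Let $F_{x,J}$ be the set of copies, over all $f$, that lie under the arcs of $x$. Let $F_{x,j}$ consist of those within distance $3r_j$ of $x$. For $j=J$ the two definitions agree by \eqref{lp:top}. The copies of $f$ in $F_{x,J}$ have total mass $z_{fx}$, so (i) and (ii) follow from \eqref{lp:basic} and \eqref{lp:total}.

For (iii), fix a copy $i$ of $f$ and a level $j<J$. The arcs of the points with $d(f,x)>r_j$ are consecutive. By \eqref{lp:star} their total length is at most $U_jy_f$, so at most $U_j$ of them cover $i$.

Now consider the points with $d(f,x)\le r_j$. If this ball is not $j$-crowded, there are at most $U_j$ of them. If it is, then \eqref{lp:crowd} gives $F_{x,j}=F_{x,J}$ for all of them outside $E$, and $|E|\le U_{J-1}\le U_j$.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
\emph{Invariants.} A combination of transfers preserves the mass of every block. A new bundle has mass one and displaces all bundles that it meets. Hence the total mass is always $k$, the bundles are disjoint and have mass one, and every block has integer mass.

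The procedure \textsc{settle} changes none of the values $c_{x,j}$. Since $L(v)=0$ in the loop, $\sum_xc_{x,J}=M$ holds throughout the loop. The sets $F_{x,j}$ are nested, so the pair $(x,J)$ is settled no later than the call that settles $(x,j)$. It follows that $\xi_{x,j}\in[0,1]$. If $F_{x,j}=F_{x,J}$, the two pairs are settled in the same call and $\xi_{x,j}$ is always zero. Lemma~\ref{lem:split}(iii) now gives
\begin{equation}\label{eq:few}
\text{a move in $h$ coordinates of $y$ changes $\xi_{x,j}$ for at most $2hU_j$ points $x$.}
\end{equation}

\emph{Termination.} After \textsc{settle}, all unsettled sets have mass less than one, so $\theta>0$. Every iteration either settles a pair or makes a coordinate integral, and integral coordinates never move again. The number of iterations is therefore polynomial.

Given independent transfers $v_1,v_2$, we take $v=v_1$ if $L(v_1)=0$, and $v=L(v_2)v_1-L(v_1)v_2$ otherwise. This vector has at most four nonzero entries, which are integers of size $O(n)$. Each iteration thus multiplies the common denominator of $y$ by an integer of size $O(n)$. The $m_j$ are products of polynomially many rationals of polynomial length. So the algorithm runs in polynomial time in exact arithmetic.

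A block of integer mass cannot contain exactly one fractional coordinate. When the loop ends, either $y$ is integral or it has exactly two fractional coordinates, which lie in one block and sum to one. An unsettled set contains at most one of these two and no copy of mass one. The last move therefore leaves it with mass zero or one. At the end all $c_{x,j}$ are zero or one, and $\sum_xc_{x,J}\ge M$ because $L(v)\ge0$. Exactly $k$ copies have mass one, so $|S|\le k$.

\emph{Distances.} We claim that $d(x,S)\le5r_j$ if $F_{x,j}$ was ever a bundle, and argue by induction on $j$. A bundle that survives contains a copy of mass one, at distance at most $3r_j$ from $x$. Otherwise it was displaced by a bundle $F_{x',j'}$ that meets it and has $j'<j$. Then
\[
d(x,S)\le3r_j+3r_{j'}+5r_{j'}\le5r_j .
\]
If $(x,j)$ was settled without becoming a bundle, then $F_{x,j}$ met a bundle of level $j'\le j$, and $d(x,S)\le3r_j+8r_{j'}\le11r_j$. So every final value $c_{x,j}=1$ implies $d(x,S)\le11r_j$. Since $\sum_xc_{x,J}\ge M$, the final values satisfy
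\begin{equation}\label{eq:deficit}
u_S(11r_J)=0,\qquad u_S(11r_j)\le\sum_x\xi_{x,j}\quad(j<J).
\end{equation}

\emph{Multipliers.} Fix an iteration and a level $j<J$, and put $b=8U_j$. Let $\Delta_x$ be the change of $\xi_{x,j}$. Then $|\Delta_x|\le1$, and by \eqref{eq:few} at most $b$ of the $\Delta_x$ are nonzero. The change of $\Theta_j$ equals $A-Q$, where
\[
A=\theta\langle\nabla\Theta_j(y),v\rangle=\sum_x2(1-\xi_{x,j})\Delta_x,\qquad Q=\sum_x\Delta_x^2 .
\]
We have $|A|\le2b$ and, by Cauchy--Schwarz, $A^2\le4bQ$. With $\sigma=A/(4b)$ these read $|\sigma|\le1/2$ and $\sigma^2\le Q/(4b)$. The inequality $\sigma-\sigma^2\le\ln(1+\sigma)$ holds for $|\sigma|\le1/2$, so
\[
\exp\Big(\frac{A-Q}{32U_j}\Big)\le e^{\sigma-\sigma^2}\le1+\sigma .
\]
The right-hand side is exactly the factor by which $m_j$ is updated. Use the superscripts $0$ and $1$ for values before and after the loop. Multiplying over all iterations gives
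\begin{equation}\label{eq:mult}
\exp\Big(\frac{\Theta_j^1-\Theta_j^0}{32U_j}\Big)\le\frac{m_j^1}{m_j^0}.
\end{equation}
The choice of sign in the loop ensures that $\sum_jm_j^1\le\sum_jm_j^0$.

For $\xi\in[0,1]$ we have $\xi\le2\xi-\xi^2\le2\xi$. Hence $\Theta_j^0\le2U_j$ by Lemma~\ref{lem:split}(ii). By \eqref{eq:few}, the last move adds at most $4U_j$ to $\sum_x\xi_{x,j}$. Together with \eqref{eq:deficit}, this gives
\[
u_S(11r_j)\le\Theta_j^1+4U_j\le\Theta_j^1-\Theta_j^0+6U_j .
\]
We conclude from \eqref{eq:mult} that
\[
\sum_{j<J}m_j^0\exp\Big(\frac{u_S(11r_j)}{32U_j}\Big)\le e^{3/16}\sum_{j<J}m_j^1\le\frac54\sum_{j<J}m_j^0 .
\]
This is the assertion, because $m_j^0$ is proportional to $r_j^qg(U_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Consider the run with the true $r^*$ and $(U_j)$ and with the set $E$ of Lemma~\ref{lem:feasible}. The intervals $(r_j/4,r_j]$ are disjoint, and on the $j$-th one $u_{S^*}\ge u_{S^*}(r_j)$. Also $g(U_j)\le Dg(u_{S^*}(r_j))$. By \eqref{eq:layer},
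\begin{equation}\label{eq:lower}
\sum_{j<J}r_j^qg(U_j)\le\frac{4D}3\,\OPT .
\end{equation}
The choice of $J$ gives $r_0^qg(M)\le(r^*)^qw_M\le\OPT$. Doubling and the inequality $s\le32a\,e^{s/(32a)}$ give, for all integers $u\ge0$ and $U\ge1$,
\[
g(u)\le D\max\{1,u/U\}^a\,g(U)\le D(32a)^ae^{u/(32U)}g(U).
\]
Now split the integral \eqref{eq:layer} for $S$ at the radii $11r_j$. The part beyond $11r_J$ vanishes. Proposition~\ref{prop:round} and \eqref{eq:lower} yield
\begin{align*}
\Phi_w(S)&\le(11r_0)^qg(M)+\sum_{j<J}(44r_j)^q\,g\big(u_S(11r_j)\big)\\
&\le\Big(11^q+\frac53\,44^qD^2(32a)^a\Big)\OPT .
\end{align*}
Since $D^2=4^a$, the factor is at most $2\cdot44^q(128a)^a$.
\end{proof}

\section{Hardness}\label{app:hard}

We show that the objective can express a vector selection problem, and then encode exact cover in that problem.

\subsection{From Vectors to Point Sets}

Let $N$ integer vectors satisfy $B>a_{v,1}\ge\dots\ge a_{v,T}\ge0$ for $v\in[N]$, where $B\ge2$ is an integer. Let $1\le h\le N$, and let $u_1>\dots>u_T\ge1$ be integers. For $V\subseteq[N]$ define
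\[
a_{V,j}=\sum_{v\in V}a_{v,j},\qquad\Gamma(V)=\sum_{j=1}^T\frac{g(a_{V,j})}{g(u_j)},\qquad\Gamma^*=\min_{|V|=h}\Gamma(V).
\]

\begin{lemma}\label{lem:gadget}
Suppose that $M\ge(h+2)B$, $n-M\ge NB$, and $g(u_j)\ge2g(u_{j+1})$ for $j<T$. In time polynomial in $n$ and the length of $w$, one can construct $n$ points in $\R^{n+1}$ such that, for $k=h+1$,
\[
\frac{2^{-q}}3\,\Gamma^*\le\OPT\le\frac43\,\Gamma^* .
\]
This holds both with unrestricted centers and with $F=X$.
\end{lemma}

\begin{proof}
Put $R_0=0$ and choose rationals $R_j>0$ with $1\le R_j^qg(u_j)\le4/3$. Then $R_{j-1}^qg(u_j)\le2/3$, so
\begin{equation}\label{eq:radii}
\frac13\le\big(R_j^q-R_{j-1}^q\big)\,g(u_j)\le\frac43 .
\end{equation}
Choose a rational $\Lambda\ge R_T$ with $g(1)\Lambda^q\ge Tg(M)/g(u_T)$. The last quantity is at least $\Gamma^*$.

The data consist of groups, each with a \emph{hub} on the first coordinate axis. Consecutive hubs are $3\Lambda$ apart. There are three kinds of groups.
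\begin{itemize}
\item One large group has $M-hB$ points at its hub.
\item Each $v\in[N]$ gives a \emph{star} of $B$ points. It has $B-a_{v,1}$ points at the hub and $a_{v,j}-a_{v,j+1}$ points at distance $R_j$ from it, where $a_{v,T+1}=0$. Each of the latter is displaced from the hub along a coordinate axis of its own.
\item The remaining $n-M-(N-h)B$ points form groups of size one.
\end{itemize}

For $|V|=h$, place centers at the hubs of the large group and of the stars in $V$. These are data points. The deficit is $a_{V,j}$ on $[R_{j-1},R_j)$ and zero from $R_T$ on. The upper bound follows from \eqref{eq:layer} and \eqref{eq:radii}.

Now let $S\subset\R^{n+1}$ be any set of at most $h+1$ centers. If $u_S(\Lambda)>0$, then $\Phi_w(S)\ge g(1)\Lambda^q\ge\Gamma^*$. Otherwise the balls of radius $\Lambda$ around $S$ cover at least $M$ points, and each ball meets at most one group. The only way for $h+1$ groups to contain $M$ points is to take the large group and a set $V$ of $h$ stars. So exactly these groups are met, each by exactly one ball.

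Let $r<R_j/2$. A point of star $v$ at distance at least $R_j$ from the hub is at distance at least $R_j$ from every other point of the star. A ball of radius $r$ that contains such a point therefore contains no other. Hence every ball of radius $r$ covers at most $\max\{1,B-a_{v,j}\}=B-a_{v,j}$ points of the star, and $u_S(r)\ge a_{V,j}$. Integrating over the intervals $[R_{j-1}/2,R_j/2)$ and using \eqref{eq:radii} gives $\Phi_w(S)\ge2^{-q}\Gamma(V)/3$.
\end{proof}

\subsection{Exact Cover with a Gap}

We start from formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\eta_0>0$ it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates an $\eta_0$ fraction of the clauses \cite[Proposition~2.1.2]{Feige}. The gap-preserving reductions to this form \cite{PY,Feige} have linear size. So, after decreasing $\eta_0$ if necessary, Gap-ETH implies that the task needs time exponential in the number of clauses. We call the two kinds of formulas \emph{yes} and \emph{no} instances. The following construction is of a standard type.

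\begin{lemma}\label{lem:cover}
Let the formula have $\nu$ variables and $\gamma$ clauses, and put $h=\nu+\gamma$, $T=6h$ and $\eta=\eta_0/50$. One can construct $N=2\nu+7\gamma$ subsets of $[T]$, each of size six, with every element in at most seven of them, such that the following holds. In a yes instance, some $h$ of the sets cover every element exactly once. In a no instance, for any $h$ of the sets, at least $\eta T$ elements are not covered exactly once.
\end{lemma}

\begin{proof}
Create one element for each variable and three for each clause. For each occurrence of a variable $z$ in a clause $c$, create two elements $(c,z,0)$ and $(c,z,1)$. Since $5\nu=3\gamma$, the total is $\nu+9\gamma=6h$.

For each clause $c$ and each of its seven satisfying assignments $\alpha$, take the set consisting of the three elements of $c$ and the three elements $(c,z,\alpha(z))$. For each variable $z$ and value $\beta\in\{0,1\}$, take the set consisting of the element of $z$ and the five elements $(c,z,1-\beta)$. A satisfying assignment of the formula selects $h$ sets that form an exact cover.

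Conversely, choose any $h$ sets. Give each variable whose element is covered exactly once the value of the set covering it, and give the other variables arbitrary values. Suppose that the elements of a clause, of its variables and of its occurrences are all covered exactly once. Then the chosen assignment of the clause agrees with these values, so the clause is satisfied. Each element is involved in at most five clauses. In a no instance, at least $\eta_0\gamma/5\ge\eta T$ elements are therefore not covered exactly once.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
\emph{Construction.} Take the sets of Lemma~\ref{lem:cover} and an integer parameter $s\ge1$. Define
\[
\varepsilon=\frac{\eta}{8(s+1)^2},\qquad\ell_T=\lceil8/\varepsilon\rceil,\qquad\ell_{j-1}=\ell_j+\lceil\ell_j/s\rceil\quad(1<j\le T).
\]
For each set $v$ and each $j\in[T]$ put
\[
a_{v,j}=\sum_{i\in v,\ i\ge j}\ell_i,\qquad u_j=\sum_{i\ge j}\ell_i .
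\]
Since $\ell_j\ge s$, the ratios $\ell_{j-1}/\ell_j$ lie in $[1+1/s,\,1+2/s]$. Summing a geometric series gives the first of the following bounds, and the other two follow from it:
\begin{equation}\label{eq:sizes}
u_j\le(s+1)\ell_j,\qquad u_j\ge(1+1/s)\,u_{j+1},\qquad u_1\le(s+1)\,\ell_T\,e^{2T/s}.
\end{equation}
Let $B=u_1+1$ and let $n$ be any integer with
\[
n\ge n_0=\big\lceil2NB/\min\{\zeta,1-\zeta\}\big\rceil .
\]
As $h+2\le N$, we have $M\ge(h+2)B$ and $n-M\ge NB$.

\emph{Growth of $g$.} Put
\[
K=\frac\varepsilon4\ \inf_{0<x\le u_1/n}\frac{\omega((1+\varepsilon/2)x)}{\omega(x)} .
\]
We claim that
\begin{equation}\label{eq:steep}
g(u')\ge Kg(u_j)\qquad\text{for all integers $u'$ with }(1+\varepsilon)u_j\le u'\le M .
\end{equation}
Indeed, \eqref{eq:position} gives $g(u_j)\le u_j\,\omega(u_j/n)$. At least $\varepsilon u_j/2-1\ge\varepsilon u_j/4$ positions $i$ satisfy $(1+\varepsilon/2)u_j+1\le i\le u'$. By \eqref{eq:position}, each of them has weight at least $\omega((1+\varepsilon/2)u_j/n)$. This proves the claim. If $K\ge2$, then \eqref{eq:sizes} and \eqref{eq:steep} give $g(u_j)\ge2g(u_{j+1})$, so Lemma~\ref{lem:gadget} applies.

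\emph{Yes instances.} An exact cover $V$ has $a_{V,j}=u_j$ for all $j$. Hence $\Gamma^*\le T$.

\emph{No instances.} Let $|V|=h$, and let $H_i$ be the number of sets in $V$ that contain $i$. Put
\[
\Delta_j=a_{V,j}-u_j=\sum_{i\ge j}\ell_i(H_i-1),\qquad\Delta_{T+1}=0 .
\]
We show that many $\Delta_j$ are large and positive. If $H_j\ne1$, then $|\Delta_j-\Delta_{j+1}|\ge\ell_j$. This happens for at least $\eta T$ indices. Since the $\ell_j$ decrease, summing gives
\begin{equation}\label{eq:abs}
\sum_{j=1}^T\frac{|\Delta_j|}{\ell_j}\ge\frac{\eta T}2 .
\end{equation}

Next, the positive and negative deviations balance. Let $\beta_1=1/\ell_1$ and $\beta_j=1/\ell_j-1/\ell_{j-1}$ for $j>1$. Then $1/(s+1)\le\beta_j\ell_j\le1$ and $\sum_{j\le i}\beta_j=1/\ell_i$. Every set has six elements, so
\[
\sum_j\beta_j\Delta_j=\sum_i(H_i-1)=6h-T=0 .
\]
Combining this identity with \eqref{eq:sizes} and \eqref{eq:abs}, we obtain
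\[
\sum_j\frac{(\Delta_j)_+}{u_j}\ \ge\ \frac1{s+1}\sum_j\beta_j(\Delta_j)_+\ =\ \frac1{2(s+1)}\sum_j\beta_j|\Delta_j|\ \ge\ \frac{\eta T}{4(s+1)^2}\ =\ 2\varepsilon T .
\]
Each term on the left is at most $6$, because $H_i\le7$. Therefore at least $\varepsilon T/6$ indices have $a_{V,j}\ge(1+\varepsilon)u_j$. Since $a_{V,j}\le hB\le M$, inequality \eqref{eq:steep} gives $\Gamma(V)\ge K\varepsilon T/6$.

\emph{The gap.} By Lemma~\ref{lem:gadget}, whenever $K\ge2$,
\[
\OPT\le\frac43\,T\ \text{ in a yes instance},\qquad\OPT\ge\frac{2^{-q}K\varepsilon}{18}\,T\ \text{ in a no instance}.
\]
The ratio of these bounds is $G=2^{-q}K\varepsilon/24$. An algorithm with approximation factor at most $G/2$ distinguishes the two cases, by evaluating the cost of its output.

(i) Fix $s$ and take $n=n_0$. Then $u_1/n\le1/N$, which tends to zero as $T\to\infty$. The order is infinite and $\varepsilon$ is fixed, so $K$ and $G$ tend to infinity. By \eqref{eq:sizes}, $n=O(Te^{2T/s})$ for fixed $s$. A polynomial-time constant-factor algorithm would thus solve the gap problem in time $O(T^ce^{2cT/s})$. Here $c$ depends on the algorithm and on $W$, but not on $s$. For large enough $s$ this contradicts Gap-ETH.

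(ii) Now $K=(\varepsilon/4)(1+\varepsilon/2)^p$. The weights have $O(p\log n)$ bits, so the exponent in the running time of the reduction does not depend on $p$. Given $c$, first choose $s$ large enough for the contradiction in (i). Then choose $p$ so that $K\ge2$ and $G\ge2C$.

(iii) For $\omega(x)=e^{-1/x}$ we have $K\ge(\varepsilon/4)\exp\big(\varepsilon n/(3u_1)\big)$. Take $s=T$. By \eqref{eq:sizes}, the numbers $1/\varepsilon$, $u_1$ and $n_0$ are polynomial in $T$. Let $n=\lceil(3n_0/\varepsilon)^{2/\delta}\rceil$. Then $\varepsilon n/(3u_1)\ge n^{1-\delta/2}$, so $G\ge2\cdot2^{n^{1-\delta}}$ for large $T$. The reduction takes polynomial time, and the gap problem is NP-hard.
\end{proof}

\end{document}
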